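# WHICH OCCUPANCY REGULARIZERS CAN BE LEARNED? A CLASSIFICATION OF STATE–POLICY DECOUPLING IN OFFLINE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In deterministic environments, Distribution Correction Estimation (DICE) can learn a regularized optimal policy from a value class and a policy class, with no model of the behavior policy or the density ratio. Regularizing states and actions separately is known to preserve strong duality. We determine when it preserves this statistical guarantee. For smooth divergences of positive curvature, exactly one decoupled family can be learned from trajectories: a KL penalty on the policy with a matched skew Jensen–Shannon penalty on the states. We give an estimator for this family whose sample complexity, at fixed coverage, is polynomial in the horizon. Every other decoupled pair, including two KL penalties with unequal weights, forces a constant loss of return at horizon six, for every algorithm and every sample size. At long horizons, it can force the loss of nearly all return unless the dataset is exponentially large. More generally, among smooth, strictly convex penalties that sum over states, joint $f$-divergences are the only ones learnable from independent transitions, and none is learnable under stochastic dynamics.

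## 1 INTRODUCTION

DICE methods correct distribution shift without knowing the policy that collected the data (Nachum et al., 2019). When the regularizer is a joint $f$-divergence, the optimal density ratio is an explicit function of the advantage (Lee et al., 2021). Under deterministic dynamics, a value function and one logged transition therefore determine the ratio. Zhu & Zhang (2023) turned this into a guarantee for the $\chi^2$ divergence, using value and policy realizability and coverage of a single policy.

However, a joint divergence gives state shift and policy shift the same weight. SUNDER (Anonymous, 2026) weights them separately, proves that strong duality survives, and reports empirical gains. Grytskyy et al. (2023) derived the corresponding dual for state and action entropies. These results concern the population problem. The decoupled dual applies a nonlinear function to an average over actions, and a large state space supplies only one action per state.

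Can a decoupled objective be learned under the assumptions that suffice for a joint one? We show that it can in exactly one case, the regularizer

$$\alpha\,\mathbb E_{s\sim\hat d}\,D_{\rm KL}(\pi\|\mu)+\frac{\alpha}{\lambda}\Big[\lambda D_{\rm KL}(\hat d\|\bar d)+(1-\lambda)D_{\rm KL}(\hat q\|\bar d)\Big],\qquad \bar d=\lambda\hat d+(1-\lambda)\hat q. \tag{1}$$

Here $\mu$ is the behavior policy, $\hat d$ and $\hat q$ are the state distributions of $\pi$ and $\mu$, and $\lambda\in(0,1)$. We call Eq. 1 the *KL–JS penalty*. To second order around the data, it equals KL regularization with policy weight $\alpha$ and state weight $\beta=(1-\lambda)\alpha$. State regularization can thus be weakened by any factor without a new realizability assumption, but only through this divergence. It cannot be made stronger than policy regularization.

The proof has two parts. First, for KL–JS, a trace along the trajectory gives an unbiased estimate of the optimal ratio. The trace has the form used in emphatic methods (Sutton et al., 2016) and discounted COP-TD (Gelada & Bellemare, 2019). Those methods need the behavior policy, and their decay biases them as estimates of the ratio. Here the Jensen–Shannon term removes both drawbacks.

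Second, we build indistinguishable instances whenever the ratio is not an affine function of the state ratio at fixed advantage. We hide structure in a large state space, as in the lower bounds of Foster et al. (2022), Jia et al. (2024), and Liu et al. (2026), and exploit unknown propensities in the spirit of Robins & Ritov (1997). The cited RL lower bounds use unregularized objectives and stochastic dynamics. Ours hold with deterministic dynamics and identify which regularizers escape them.

## 2 PRELIMINARIES

**Problem Setup and Notation.** We consider episodic MDPs with horizon $H$, disjoint finite state layers, and a standard Borel action space. Value functions vanish at the terminal state $s_{H+1}$. Policies are Markov, and $J(\pi)$ is the expected total reward. An MDP is *deterministic* if the reward and next state are functions of $(s,a)$.

An unknown behavior policy $\mu$ has occupancy $q$ and state marginal $\hat q$. The learner receives either $n$ independent trajectories of $\mu$, or $n$ independent transitions from each layer. For a policy $\pi$, its joint and state ratios are

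$$w(s,a)=\frac{d^\pi(s,a)}{q(s,a)},\qquad m(s)=\frac{\hat d^\pi(s)}{\hat q(s)}=\mathbb E_{a\sim\mu(\cdot|s)}[w(s,a)].$$

**Occupancy Penalties.** A penalty $\Phi$ assigns a value in $(-\infty,\infty]$ to each bounded nonnegative random variable, and depends only on its law. Over policies with bounded ratio, the regularized objective is

$$J(\pi)-\sum_s\hat q(s)\,\Phi\big(w(s,\cdot)\big),\qquad a\sim\mu(\cdot|s). \tag{2}$$

Adding an affine function of $m=\mathbb E w$ to $\Phi$ changes Eq. 2 by a constant, so we identify such penalties.

A *profile* is a finite list of outcomes with probabilities $\mu_j>0$ and ratios $w_j>0$. We call $\Phi$ *regular* if:

1. It is convex, and averaging $w$ over the cells of a finite partition never increases it.
2. On profiles, it is finite and smooth in $(\mu_j,w_j)_j$, with positive definite Hessian in $(w_j)_j$.

The *marginal cost* of outcome $j$ is $\psi_j=\mu_j^{-1}\partial\Phi/\partial w_j$. By condition 1, outcomes of a profile with equal ratios have equal marginal costs. A profile with constant ratio $x$ has marginal cost $\bar\psi(x)=\frac{d}{dx}\Phi(x)$, which is strictly increasing. We call $\Phi$ *steep* if $\psi_1\to-\infty$ as $w_1\downarrow0$ in every profile with at least two outcomes.

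For smooth $f,g$ with $f'',g''>0$ on $(0,\infty)$, extended to zero by limits, the following penalties are regular:

$$\text{joint: }\ \Phi=\mathbb E f(w),\qquad\qquad \text{SUNDER: }\ \Phi=m\,\mathbb E f(w/m)+g(m).$$

The weights are absorbed into $f$ and $g$. KL–JS is the SUNDER penalty with $f(x)=\alpha x\log x$ and $g=\alpha g_\lambda$, where

$$g_\lambda(m)=m\log m-\lambda^{-1}(1-\lambda+\lambda m)\log(1-\lambda+\lambda m).$$

**Realizability.** The learner is given finite classes $\mathcal V$ and $\Pi$. An instance is *$(B,C)$-realizable* if rewards and members of $\mathcal V$ are bounded in absolute value by $B$, and some $(V^*,\pi^*)\in\mathcal V\times\Pi$ is a primal–dual optimal pair with $w^*\le C$. Optimality means that, whenever $\hat q(s)>0$,

$$w^*(s,\cdot)\in\arg\max_{w\ge0}\ \mathbb E_\mu[wA^*(s,\cdot)]-\Phi(w),\qquad A^*(s,a)=\mathbb E[r+V^*(s')\mid s,a]-V^*(s). \tag{3}$$

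Summing Eq. 3 against $\hat q$ and telescoping shows that $\pi^*$ maximizes Eq. 2.

**Learnability.** We call $\Phi$ *learnable* if, for all $H,B,C,\epsilon$ and any bound on the class sizes, some learner with a finite $n$ achieves $\mathbb EJ(\hat\pi)\ge J(\pi^*)-\epsilon$ on every realizable instance. The sample size may not depend on the number of states.

## 3 LEARNABLE STATE–POLICY DECOUPLING

In this section, we state the classification, derive the KL–JS penalty, and show how to learn it.

### 3.1 Why Is Separate Regularization Hard to Learn?

At an interior optimum, Eq. 3 equates each advantage with its marginal cost. Given $V^*$, a deterministic transition reveals the advantage $A$ of the logged action, but nothing about the other actions. Table 1 shows what $A$ says about $w$.

**Table 1:** Optimality relations and learnability in deterministic MDPs.

| Penalty | Relation at an interior optimum | Transitions | Trajectories |
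|---|---|---|---|
| Joint $f$-divergence | $w=(f')^{-1}(A)$ | Yes | Yes |
| KL–JS | $w=e^{A/\alpha}(1-\lambda+\lambda m)$ | No | Yes |
| KL–KL with $\alpha\ne\beta$ | $w=e^{A/\alpha}m^{1-\beta/\alpha}$ | No | No |
| SUNDER with a non-KL policy term | $(A,m)$ does not determine $w$ | No | No |

The past of a trajectory can supply a noisy but unbiased estimate of $m$. Unbiasedness passes to $w$ when the relation is affine in $m$. This is the mechanism behind our main result.

**Theorem 1 (Classification).** *Let $\Phi$ be regular.*

*(a) Suppose $\Phi$ is steep or is a SUNDER penalty. It is learnable from trajectories in deterministic MDPs if and only if it is joint or KL–JS.*

*(b) It is learnable from independent transitions in deterministic MDPs if and only if it is joint.*

*(c) If rewards and transitions may be random, it is not learnable, even from trajectories.*

Part (a) follows from Proposition 1, Theorems 2 and 3, and the joint case in Appendix A.1. Appendix A also proves (b) and (c).

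### 3.2 Hidden Linearity

The pairs of ratios compatible with advantage $t$ form the set

$$K_t=\{(m,w_1):\text{ some profile with mean }m\text{ and first ratio }w_1\text{ has }\psi_1=t\}.$$

**Proposition 1 (Rigidity).** *Let $\Phi$ be regular, and suppose each $K_t$ lies on a line. Then $\Phi=\mathbb Eu(w)-v(m)$, and either $v''\equiv0$ or*

$$1/u''(w)=bw+b_1,\qquad 1/v''(m)=bm+b_2 \tag{4}$$

*for constants $b,b_1,b_2$. If $\Phi$ is also steep or a SUNDER penalty, it is joint or KL–JS.*

*Proof.* Fix a number of outcomes, at least two. The map from profiles to $(m,w_1)$ is a submersion onto $(0,\infty)^2$. Its fibers are convex in the coordinates $(\mu_j,\mu_jw_j)_j$, hence connected. If $\psi_1$ had a nonzero derivative along a fiber, then $(m,w_1,\psi_1)$ would be a submersion there, and some $K_t$ would contain an open set. Hence $\psi_j=\Psi(w_j,m)$ for a smooth $\Psi$. Splitting an outcome shows that $\Psi$ does not depend on the number of outcomes.

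Equality of mixed partial derivatives gives $\partial_m\Psi(w_1,m)=\partial_m\Psi(w_2,m)$. Every positive triple $(w_1,w_2,m)$ occurs in a profile with three outcomes, so $\Psi=u'(w)-v'(m)$. Integrating from $w\equiv1$ gives $\Phi=\mathbb Eu(w)-v(m)$. Positive definiteness at constant profiles gives $u''>0$ and $u''(m)>v''(m)$.

Now $K_t$ is the level curve $u'(w)-v'(m)=t$, with slope $v''(m)/u''(w)$. This slope is constant along the curve. Differentiating it yields

$$v'''(m)=v''(m)^2\,u'''(w)/u''(w)^2\qquad\text{for all }m,w>0.$$

If $v''\equiv0$, the penalty is joint. Otherwise $u'''/(u'')^2$ is a constant $-b$, and $v'''=-b(v'')^2$. By uniqueness for this differential equation, $v''$ never vanishes. Eq. 4 follows, with $b,b_1\ge0$.

Steepness gives $u'(0+)=-\infty$, so $b_1=0$. For a SUNDER penalty,

$$f'(w_1/m)-f'(w_2/m)=\psi_1-\psi_2=u'(w_1)-u'(w_2).$$

Differentiating in $w_1$ and setting $m=w_1$ gives $u''(w)=f''(1)/w$, so again $b_1=0$.

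With $\alpha=1/b$, we obtain $u''=\alpha/w$ and $v''=\alpha/(m+\alpha b_2)$. Smoothness and $u''>v''$ force $b_2>0$. This is KL–JS with $\lambda=1/(1+\alpha b_2)$. □

The step leading to Eq. 4 is an elementary case of the classification of straight hexagonal webs (Graf & Sauer, 1924).

### 3.3 Trace-Based Optimization

Consider KL–JS in a deterministic MDP. Divide rewards and values by $\alpha$, so that $\alpha=1$, and assume $B\ge1$. For an integer $k\ge1$, set

$$\Lambda=\frac{\lambda C}{1-\lambda},\qquad\kappa=\frac{\Lambda}{1+\Lambda},\qquad M=C\sum_{j=0}^k\Lambda^j.$$

Each $V\in\mathcal V$ defines a clipped trace along a trajectory, starting from $F_0=1$:

$$A_h=r_h+V(s_{h+1})-V(s_h),\qquad G_h=1-\lambda+\lambda F_{h-1},\qquad F_h=\min\{M,e^{A_h}G_h\}.$$

Primes, stars, and hats denote the same quantities for $V'$, $V^*$, and $\hat V$. Let $W_h$ be the trace of $V^*$ without clipping.

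**Lemma 1 (Unbiased Trace).** *For every $h$,*

$$\mathbb E[W_h\mid s_h,a_h]=w^*(s_h,a_h),\qquad F_h^*\le W_h,\qquad\mathbb E[W_h-F_h^*]\le\kappa^k.$$

*Moreover, $\lambda e^{A_h^*}\le\Lambda$ and $\mathbb E[\lambda e^{A^*_h}\mid s_1,a_1,\dots,s_h]\le\kappa$.*

*Proof.* Let $z=\mathbb E_\mu e^{A^*(s,\cdot)}$. For fixed $m$, the maximizer in Eq. 3 is $w=me^{A^*}/z$, with value $m\log z-g_\lambda(m)$. Since $g_\lambda'(m)=\log\frac{m}{1-\lambda+\lambda m}$, the optimal $m^*$ is positive and

$$z=\frac{m^*}{1-\lambda+\lambda m^*},\qquad w^*=e^{A^*}(1-\lambda+\lambda m^*). \tag{5}$$

The two bounds on $Y_h:=\lambda e^{A_h^*}$ follow from $w^*,m^*\le C$.

Suppose $\mathbb E[W_{h-1}\mid s_h]=m^*(s_h)$, which holds at $h=1$. Given $s_h$, the action is independent of the past, so Eq. 5 gives $\mathbb E[W_h\mid s_h,a_h]=w^*$. The Bellman-flow constraint then gives $\mathbb E[W_h\mid s_{h+1}]=m^*(s_{h+1})$, completing the induction.

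The recursion is monotone, so $F_h^*\le W_h$. It reads $W_h=(1-\lambda)e^{A_h^*}+Y_hW_{h-1}$, with first term at most $C$. Hence no clipping occurs for $h\le k$. For $h>k$, restart the recursion from zero at time $h-k$. Through time $h$, the restarted sequence is at most $M$ and therefore at most $F^*$. Thus

$$W_h-F_h^*\le Y_h\cdots Y_{h-k+1}W_{h-k},$$

and the right side has mean at most $\kappa^k$. □

Unbiasedness at $V^*$ does not rule out a wrong candidate whose trace also appears to balance the flow. To separate candidates, define

$$D(x,y)=x\log(x/y)-x+y,\qquad S(x,y)=D(x,y)+D(y,x)=(x-y)\log(x/y),$$

and the per-trajectory statistic

$$Z(V,V')=2(V-V')(s_1)+\sum_{h=1}^H\Big[2F_h(A_h-A_h')+(\lambda e^{A_h}-\kappa)\,D(F_{h-1},F'_{h-1})\Big]. \tag{6}$$

The first two terms test the flow constraint. The last tests the conditional bound in Lemma 1. Writing $\hat{\mathbb E}$ for the sample average, our estimator is

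$$\hat V\in\arg\min_{V\in\mathcal V}\max_{V'\in\mathcal V}\hat{\mathbb E}Z(V,V'). \tag{7}$$

**Lemma 2 (Pathwise Monotonicity).** *On every trajectory and for all $V,V'$,*

$$Z(V,V')+Z(V',V)\ge(1-\kappa)\sum_{h=1}^HS(F_h,F_h').$$

*Proof.* Fix $h$ and drop it from the notation. Let $x=\log(F/F')$ and $y=\log(G/G')$. We have $A\ge\log(F/G)$, with equality unless $F=M$, and likewise for $V'$. Hence $(F-F')(A-A')\ge(F-F')(x-y)$.

Let $\ell=\int_0^1F^\tau(F')^{1-\tau}d\tau$, so that $F-F'=\ell x$. Then

$$2(F-F')(A-A')\ge\ell(2x^2-2xy)\ge\ell x^2-\ell y^2=S(F,F')-\ell y^2.$$

Using $F\le e^AG$, $F'\le e^{A'}G'$, and the weighted AM–GM inequality,

$$\ell y^2\le y^2\int_0^1\big(\tau e^A+(1-\tau)e^{A'}\big)G^\tau(G')^{1-\tau}d\tau=e^AD(G,G')+e^{A'}D(G',G).$$

Joint convexity of $D$ and $D(1,1)=0$ give $D(G_h,G_h')\le\lambda D(F_{h-1},F'_{h-1})$, and likewise with the candidates exchanged. The $h$-th terms of the two statistics therefore sum to at least

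$$S(F_h,F_h')-\kappa S(F_{h-1},F'_{h-1}).$$

The initial-state terms cancel, and $S(F_0,F_0')=0$. Summing over $h$ proves the claim. □

### 3.4 Policy Extraction

We extract a policy by minimum-distance cloning, following the approach of Zhan et al. (2022). For each pair $\pi,\pi'\in\Pi$, choose action sets $U(s)$ such that $\pi(U|s)-\pi'(U|s)$ equals their total variation distance at $s$. Over these at most $|\Pi|^2$ tests, define

$$\hat\Gamma(\pi,U)=\hat{\mathbb E}\sum_h\hat F_h\big[\mathbf 1\{a_h\in U(s_h)\}-\pi(U|s_h)\big],\qquad\hat\pi\in\arg\min_{\pi\in\Pi}\max_U|\hat\Gamma(\pi,U)|.$$

**Theorem 2 (Learning KL–JS).** *There is a universal constant $c$ such that the following holds on every deterministic $(B,C)$-realizable instance. For $\epsilon,\delta\in(0,1)$, take*

$$k=\Big\lceil(1+\Lambda)\log\frac{c(1+\Lambda)BH^2}{\epsilon^2}\Big\rceil,\qquad n\ge\frac{c(1+\Lambda)^4H^4M^2(B+\log M)^2}{\epsilon^4}\log\frac{2|\mathcal V||\Pi|}{\delta}.$$

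*With probability at least $1-\delta$, the trajectory laws of $\hat\pi$ and $\pi^*$ are within total variation $\epsilon$. In particular, $J(\hat\pi)\ge J(\pi^*)-2BH\epsilon$.*

Since $M\le C(k+1)\max\{1,\Lambda\}^k$, the bound is polynomial in $H$, $B$, and $1/\epsilon$ for fixed $\lambda$ and $C$. When $\Lambda\le1$, it is $\tilde O(C^2B^2H^4\epsilon^{-4})$.

*Proof.* All clipped traces lie in $[(1-\lambda)e^{-3B},M]$, and $(1-\lambda)^{-1}\le1+\Lambda\le M$. Each value of $D$ in Eq. 6 is thus at most $M(3B+2\log M)$. Consequently,

$$|Z(V^*,V')|\le L:=12(1+\Lambda)HM(B+\log M).$$

Let $\phi=V^*-V'$, so that $A_h^*-A_h'=\phi(s_{h+1})-\phi(s_h)$. By Lemma 1 and telescoping under $\pi^*$,

$$\mathbb E\Big[\phi(s_1)+\sum_hW_h(A_h^*-A_h')\Big]=0.$$

The terms of $Z(V^*,V')$ containing $D$ have nonpositive mean, also by Lemma 1. Accounting for clipping gives $\mathbb EZ(V^*,V')\le8BH\kappa^k$.

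Apply Hoeffding's inequality to each $Z(V^*,V')$, to $\sum_hF_h^*$, and to each $\hat\Gamma(\pi,U)$ with $F^*$ in place of $\hat F$. With probability at least $1-\delta$, their deviations are at most $L\epsilon_n$, $HM\epsilon_n$, and $HM\epsilon_n$, respectively, where

$$\epsilon_n=\sqrt{2n^{-1}\log\big(2(|\mathcal V|+|\Pi|^3+1)/\delta\big)}.$$

On this event, Eq. 7 bounds both $\hat{\mathbb E}Z(V^*,\hat V)$ and $\hat{\mathbb E}Z(\hat V,V^*)$ by $8BH\kappa^k+L\epsilon_n$. Lemma 2 gives

$$\hat{\mathbb E}\sum_hS(\hat F_h,F_h^*)\le\Sigma:=2(1+\Lambda)(8BH\kappa^k+L\epsilon_n).$$

From $S(x,y)\ge(x-y)^2/\max\{x,y\}$ we get $|x-y|\le S+\sqrt{yS}$. Since $\hat{\mathbb E}\sum_hF_h^*\le2H$, Cauchy–Schwarz yields

$$\hat{\mathbb E}\sum_h|\hat F_h-F^*_h|\le\Sigma+\sqrt{2H\Sigma}.$$

Let $\Gamma(\pi,U)=\sum_h\mathbb E_{\pi^*}[\pi^*(U|s_h)-\pi(U|s_h)]$. By Lemma 1, for all $\pi$ and $U$,

$$|\hat\Gamma(\pi,U)-\Gamma(\pi,U)|\le\xi:=\Sigma+\sqrt{2H\Sigma}+HM\epsilon_n+H\kappa^k.$$

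Since $\Gamma(\pi^*,\cdot)=0$, we have $\max_U|\Gamma(\hat\pi,U)|\le2\xi$. The test for $(\pi^*,\hat\pi)$ gives

$$\sum_h\mathbb E_{\pi^*}\mathrm{TV}\big(\pi^*(\cdot|s_h),\hat\pi(\cdot|s_h)\big)\le2\xi.$$

Stepwise coupling bounds the distance between trajectory laws by this sum. Finally, $\kappa^k\le e^{-k/(1+\Lambda)}$, so the stated choices give $2\xi\le\epsilon$ for large enough $c$. □

## 4 WHY EVERY OTHER DECOUPLING FAILS

We now prove that learning is impossible when the hypothesis of Proposition 1 fails.

**Theorem 3 (Non-learnability).** *Let $\Phi$ be regular, and suppose some $K_t$ contains three non-collinear points. There are constants $C,R_0,\Delta_0>0$, depending only on $\Phi$, such that the following hold for deterministic MDPs and trajectory data.*

*(a) For every $n$ and every learner, some $(R_0,C)$-realizable instance with $H=6$ and $|\mathcal V|=|\Pi|=2$ has $\mathbb EJ(\hat\pi)\le J(\pi^*)-\Delta_0$.*

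*(b) Let $\epsilon\in(0,1)$ and $R\ge R_0$, and let $H$ be large enough in terms of $\epsilon$ and $\Phi$. For every learner with $n\le e^{\Delta_0\epsilon H}$, some $(3RH,C)$-realizable instance with $|r|\le R$ and $|\mathcal V|,|\Pi|\le2^H$ has*

$$J(\pi^*)\ge(1-\epsilon)RH,\qquad\mathbb EJ(\hat\pi)\le\epsilon RH.$$

Since $R$ is arbitrary, part (b) applies however weak the penalty is relative to the rewards.

### 4.1 Hiding a Flow in a Deterministic MDP

A *blueprint* is a finite layered multigraph with one source and one terminal vertex. Each edge has a mass $q(e)>0$ and a ratio $w(e)>0$, such that $q$ and $qw$ are both unit flows. The outgoing edges of a vertex, with normalized masses, form a profile. Its mean is the *ratio of the vertex*. Given a potential $V$ that vanishes at the terminal vertex, define

$$r(e)=\psi(e)+V(\text{tail of }e)-V(\text{head of }e). \tag{8}$$

Each vertex has a *label*, which determines its layer and, within a blueprint, its potential. The *transcript* of a path is its sequence of labels and rewards.

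Two kinds of vertices introduced below, choosers and traps, are *open*. They have their own labels, and their actions are specified by the label and the blueprint.

**Lemma 3 (Hiding).** *Draw a blueprint from a finite family with the same labels and the same number of vertices per label. For every $n$ and $\delta>0$, it can be turned into a random deterministic instance satisfying Eq. 3, where $\mathcal V$ and $\Pi$ have at most one member per blueprint and $\pi^*$ follows the flow $qw$. Except with probability $\delta$, training any learner and running its policy once can be coupled with the following game.*

*The learner sees $n$ independent transcripts under $q$, with the actions taken at open vertices. Its run follows $qw$ at all other vertices. At an open vertex, its action depends only on the label, these observations, and independent randomness.*

*Proof.* Take $N$ disjoint copies of the blueprint and start in a uniformly random copy. The action space is the circle $[0,1)$.

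At each non-open state with profile $(\mu_j,w_j)$ and mean $m$, cut the circle into arcs of lengths $\mu_jw_j/m$. Rotate the partition by an independent uniform angle, and let arc $j$ follow edge $j$. Let $\pi^*$ be uniform and let $\mu$ have density $m/w_j$ on arc $j$. Finally, permute the state names uniformly within each label.

Every realization is a deterministic MDP in which $\mu$ and $\pi^*$ induce the flows $q$ and $qw$. Take $V^*=V$. By Eq. 8, the advantage on arc $j$ is $\psi_j$. Averaging a competitor over the arcs cannot lower the objective in Eq. 3, so convexity and the first-order condition give Eq. 3. The same argument applies at open vertices. Both $V^*$ and $\pi^*$ depend only on the label and the blueprint.

With probability at least $1-(n+1)^2/N$, the $n+1$ trajectories use distinct copies. Condition on this event, and reveal names and rotations as states are visited. Each new name is uniform among the unused names of its label. At a non-open state, the fresh rotation makes the logged action uniform and independent of the edge taken. In the learner's run, it selects edge $j$ with probability $\mu_jw_j/m$, whatever the action. Names and non-open actions can therefore be simulated by the learner. Take $N\ge(n+1)^2/\delta$. □

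### 4.2 A Decision That the Data Cannot Reveal

Choose $(\bar m,\bar w)$ in the interior of a triangle with vertices in $K_t$, with $\bar w\ne1$. Since $\partial\psi_1/\partial w_1>0$, a small change of $w_1$ moves each of the three profiles to any nearby marginal cost. Hence, for all $(t',z)$ near $(t,\bar w)$, there are three profiles and a positive probability vector $p$ with

$$\psi_1^{(i)}=t'\quad(i=1,2,3),\qquad\sum_ip_i\big(m^{(i)},w_1^{(i)}\big)=(\bar m,z). \tag{9}$$

**The Fan.** A fan consists of a source and a middle layer, all with potential zero. Its parameters are a small $\eta>0$ and a pair $(t_\sigma,z_\sigma)$ for each sign $\sigma\in\{+,-\}$.

For each sign, include three middle vertices with the profiles of Eq. 9 for $(t_\sigma,z_\sigma)$. Scale their masses so that their first edges, called *marked*, have masses $\eta p_i$. The marked edges of sign $\sigma$ then have total mass $\eta$ and mean ratio $z_\sigma$. We may also include a chooser of mass $2\eta$. One more middle vertex, with a single outgoing edge, carries the remainder of both flows. Both remainders are positive for small $\eta$. All middle vertices except the chooser share a label.

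Pick $0<w_{\rm lo}<w_{\rm hi}$ strictly enclosing the ratios of the middle vertices. Join the source to each middle vertex by a low edge and a high edge with these two ratios. A vertex of ratio $m$ receives the fraction $(m-w_{\rm lo})/(w_{\rm hi}-w_{\rm lo})$ of its mass through its high edge, which conserves both flows. The first reward depends only on whether the edge is low or high. By Eq. 9,

$$\Pr\nolimits_q(\text{high edge, then a marked edge of sign }\sigma)=\eta\,\frac{\bar m-w_{\rm lo}}{w_{\rm hi}-w_{\rm lo}}. \tag{10}$$

This probability, and its counterpart for low edges, is the same for both signs.

**The Decision Block.** For small $\tau>0$, put $w_\pm=\bar w\pm\tau$ and $V_\pm=\bar\psi(\bar w)-\bar\psi(w_\pm)$. The chooser has two edges of mass $\eta$. By the inverse function theorem, they can be given ratios $y_\pm$ near $\bar w$ with marginal costs $\bar\psi(\bar w)+V_\pm$. These costs differ, so $y_+\ne y_-$.

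Build a fan with this chooser, $t_\sigma=t+V_\sigma$, and $z_\sigma=2w_\sigma-y_\sigma$. Send the marked edges and the chooser edge of sign $\sigma$ to an exit $x_\sigma$, and all other edges leaving the middle layer to an exit $x_0$. Then $x_\pm$ has mass $2\eta$ and ratio $w_\pm$, while $x_0$ has ratio

$$w_0=\frac{1-4\eta\bar w}{1-4\eta}\ne\bar w.$$

Give each $x_\sigma$, for $\sigma\in\{+,-,0\}$, the potential $\bar\psi(\bar w)-\bar\psi(w_\sigma)$.

The block ends in two sinks, $0$ and $1$, with a common label and potential zero. Exit $x_\sigma$ sends the fraction $\frac12+\theta_\sigma$ of its mass to sink $1$ and the rest to sink $0$, both at ratio $w_\sigma$. Choose a small nonzero $\theta\in\mathbb R^3$ with

$$\sum_\sigma q(x_\sigma)\theta_\sigma=\sum_\sigma q(x_\sigma)w_\sigma\theta_\sigma=0.$$

Each sink then has mass $\frac12$ and ratio $1$. If $\theta_+=\theta_-$, these equations and $w_0\ne\bar w$ would force $\theta=0$. We can therefore choose the sign of $\theta$ so that

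$$\Delta:=\tfrac\eta2(y_+-y_-)(\theta_+-\theta_-)>0.$$

The exit $x_0$ has its own label. The exits $x_+$ and $x_-$ are labeled *left* and *right*, in an order called the *orientation*. At the chooser, $\mu$ is uniform, the first half of the circle leads left, and the second leads right. The density of $\pi^*$ there is proportional to the edge ratio.

**Lemma 4 (Hidden Orientation).** *The transcript law of the block under $q$ does not depend on the orientation. Suppose a run takes each chooser edge with probability $\frac12$ and otherwise follows $qw$. It earns the same expected reward in the block as $\pi^*$, but reaches sink $1$ with probability $\frac12-\Delta$.*

*Proof.* By Eq. 8, every marked edge has reward $t$. Both chooser edges, and all edges leaving an exit, have reward $\bar\psi(\bar w)$. Eq. 10 and the equal chooser masses then show that exchanging left and right preserves the transcript law.

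Relative to $\pi^*$, the run moves signed probability $\eta(y_+-y_-)/2$ from the positive chooser edge to the negative one. This preserves the rewards and lowers the probability of sink $1$ by $\Delta$. □

A logged chooser action is uniform on the half-circle determined by the next label, so it adds no information to the transcript.

### 4.3 From Hidden Decisions to Lost Return

*Proof of Theorem 3(a).* Take a decision block with uniformly random orientation. Attach to each sink a copy, with masses halved, of one fan with no chooser, $t_\pm=t$, and $z_\pm=\bar w\pm\tau$. The two copies use the same labels. They share two exits $X$ and $Y$ of potential zero, each with one edge to the terminal vertex.

Fix a sign $\sigma$. The marked edges of sign $\sigma$ in the copy at sink $1$ go to $Y$, as do those of sign $-\sigma$ in the copy at sink $0$. All other edges leaving this middle layer go to $X$. Then $Y$ has mass $\eta$ and ratio $\bar w$, and $X$ has ratio $w_X=(1-\eta\bar w)/(1-\eta)\ne\bar w$. The final rewards are $\bar\psi(\bar w)$ and $\bar\psi(w_X)$.

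By Eq. 10, the remaining transcript has the same law from both sinks. Under $qw$, however, the expected return from sink $1$ exceeds that from sink $0$ by

$$\Delta'=2\sigma\eta\tau\big(\bar\psi(\bar w)-\bar\psi(w_X)\big).$$

Choose $\sigma$ so that $\Delta'>0$.

The full transcript is thus independent of the orientation. In the game of Lemma 3, every learner takes each chooser edge with probability $\frac12$. By Lemma 4, it loses $\Delta\Delta'$ in expectation. Rewards, potentials, and ratios are bounded by constants depending only on $\Phi$. For small enough $\delta$, the average loss over instances is at least $\Delta\Delta'/2$, so some instance has at least this loss. □

*Proof of Theorem 3(b).* Chain $T=\lfloor\epsilon H/6\rfloor$ decision blocks with independent uniform orientations. Each vertex also records how many completed blocks ended in sink $1$. The label omits this count. After $j$ blocks, the count is $\mathrm{Bin}(j,\frac12)$ under both $q$ and $qw$. Every block source therefore has ratio $1$, and the ratio bound $C$ does not grow with $T$.

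After the last block, label a vertex *trap* if its count is below $(1-\Delta)T/2$, and *safe* otherwise. Each such vertex has one edge into a path to the terminal vertex, with reward $R$ on all $H-3T$ remaining steps. Eq. 8 gives these rewards if a vertex with $j$ steps remaining has potential $j(R-\bar\psi(1))$ and the potentials in the blocks are raised by $(H-3T)(R-\bar\psi(1))$. For large enough $R_0$, we have $|V|\le3RH$ and

$$J(\pi^*)\ge R(H-6T)\ge(1-\epsilon)RH.$$

At traps, $\mu$ and $\pi^*$ are uniform on a common *key*, drawn uniformly from a partition of the circle into $\lceil6/\epsilon\rceil$ equal arcs. Every other action leads to states outside the data support, with zero reward thereafter. There are $2^T\lceil6/\epsilon\rceil\le2^H$ choices of orientations and key.

By Hoeffding's inequality, a logged trajectory reaches a trap with probability at most $e^{-\Delta^2T/2}$. Replace every logged ending by the safe ending. This changes the data with probability at most $ne^{-\Delta^2T/2}$. By Lemma 4, the modified data are independent of all orientations and of the key.

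With the modified data, the learner's count is $\mathrm{Bin}(T,\frac12-\Delta)$, so its run is safe with probability at most $e^{-\Delta^2T/2}$. At a trap, it finds the key with probability at most $\epsilon/6$. Its probability of entering the rewarding path in the actual instance is therefore at most

$$\delta+(n+1)e^{-\Delta^2T/2}+\epsilon/6.$$

Take $\delta=\epsilon/6$ and $\Delta_0=\min\{\Delta\Delta'/2,\Delta^2/24\}$. For large $H$, this probability is at most $\epsilon/2$. The expected return, averaged over instances, is at most $3TR+\epsilon RH/2\le\epsilon RH$. □

## 5 CONCLUSION

Strong duality holds for every convex SUNDER penalty, whereas learning from value and policy classes is far more restrictive. With independent transitions, the advantage must determine the ratio, which characterizes joint $f$-divergences. Trajectories also allow affine dependence on the state ratio. Within SUNDER, this adds exactly the KL–JS family.

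**Limitations and Future Work.** Our lower bounds let the learner fit any auxiliary function, including SUNDER's normalization multiplier, but do not promise that a small class contains it. They therefore do not conflict with guarantees that also assume a realizable density ratio (Zhan et al., 2022).

We treat episodic problems, and the hard instances use continuous actions. Theorem 2 is a statistical result whose exponents are not optimized, and its degree grows with $\Lambda$ when $\Lambda>1$. Policy-only penalties are not regular and fall outside the classification. Among regular penalties, the only case left open is trajectory data for the explicit family in Eq. 4 with $b_1>0$, which contains no SUNDER penalty.

## A REMAINING CASES OF THE CLASSIFICATION

### A.1 Joint Penalties Are Learnable

Zhu & Zhang (2023) treat the $\chi^2$ case. For general $f$, set

$$F_h=\arg\max_{0\le w\le C}\{wA_h-f(w)\},$$

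so that $F_h^*=w^*(s_h,a_h)$. Use Eq. 7, omitting the terms containing $D$ from Eq. 6. Every remaining term involves one transition, so independent transitions suffice.

Now $\mathbb EZ(V^*,V')=0$ and $|Z|\le12BHC$. As in Theorem 2, with probability at least $1-\delta$,

$$\hat{\mathbb E}\sum_h(\hat F_h-F_h^*)(\hat A_h-A_h^*)\le12BHC\epsilon_n.$$

For $\tau\in(0,1)$, let $\nu_\tau=\min_{[\tau,C]}f''>0$. If $F>F'$, optimality gives

$$A-A'\ge f'(F)-f'(F')\ge\nu_\tau(F-F'-\tau)_+.$$

Therefore

$$\hat{\mathbb E}\sum_h|\hat F_h-F_h^*|\le H\tau+H\sqrt{12BC\epsilon_n/\nu_\tau}.$$

Choosing $\tau$ small and then $n$ large makes this arbitrarily small, independently of the state space. The extraction argument of Theorem 2 then applies without a clipping error. □

### A.2 Independent Transitions

Suppose $\Phi$ is not joint. Then some $K_t$ contains two points with different $w$-coordinates. Indeed, if every $K_t$ were horizontal, Proposition 1 would apply, and the slope $v''(m)/u''(w)$ would vanish identically.

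Choose $\bar w\ne1$ strictly between these coordinates. Eq. 9 now holds with two profiles, without its condition on $\bar m$. Repeat the construction of Theorem 3(a).

The omitted condition was used only in Eq. 10, which concerns consecutive edges. Marked edges of both signs still have equal total masses and equal rewards, so the law of each single labeled transition is independent of the orientation. Lemma 3 applies with $nH$ independent paths, each revealing one transition. The same constant loss follows. Together with Appendix A.1, this proves Theorem 1(b). □

### A.3 Stochastic Dynamics

Take any three profiles whose points $(m,w_1)$ are not collinear, and choose $(\bar m,\bar w)$ inside their triangle with $\bar w\ne1$. The averaging condition in Eq. 9 holds for all $z$ near $\bar w$. Only the condition on marginal costs may fail.

In each fan, split the first outcome of these profiles into two edges of equal mass and equal ratio, selected by a fair coin of the environment. One edge is marked, with mass $\eta p_i$ and reward $0$. The other goes to $x_0$, or to $X$ in the second stage. Choose its reward so that the expected advantage of the outcome equals $\psi_1$.

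Eq. 3 still holds, all marked edges have the same reward, and Eq. 10 is unchanged. In Lemma 3, the two edges share one arc. Lemma 4 and the proof of Theorem 3(a) therefore apply, which proves Theorem 1(c). □
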